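# Optimal trade-offs between synchronization, precision, and loss of orthogonality in block Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reorthogonalized Pythagorean block Gram–Schmidt methods guarantee $O(\varepsilon)$ loss of orthogonality only when $O(\varepsilon)\kappa^2<1$, where $\varepsilon$ is the unit roundoff and $\kappa$ the condition number. We determine what any deterministic method built from the same operations can achieve. The operations are linear combinations, inner products with worst-case errors of relative size $\varepsilon_\ell$, Gram matrices of a few vectors in precision $\varepsilon_h\le\varepsilon_\ell$, and exact QR factorizations of a few vectors. Suppose that the last block enters $r$ synchronization points, has at least $r$ columns, and follows sufficiently many other blocks. We find the smallest loss of orthogonality that can be guaranteed, up to a factor depending only on $r$, the dimensions, and the number of vectors per synchronization. A shifted Pythagorean method attains it. For $r=2$ and $\kappa\le1/\varepsilon_\ell$, the optimum is $\varepsilon_\ell+\varepsilon_\ell^2\kappa^2$ in uniform precision and $\varepsilon_\ell+\varepsilon_\ell^{3/2}\kappa$ if $\varepsilon_h\le\varepsilon_\ell^{3/2}$. We also treat block Arnoldi methods with bounded lookahead. For $\kappa=\varepsilon_\ell^{-\gamma}$, in the limit of small roundoff, many blocks, and large block size, they need at least $2\gamma$ synchronization points per block in uniform precision, and at least $3\gamma/2$ for any $\varepsilon_h$.

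**Keywords:** Gram–Schmidt, synchronization, mixed precision, loss of orthogonality, lower bounds, block Arnoldi

**MSC:** 65F25, 65G50, 65Y20

**Novelty statement.** Matching lower and upper bounds on the loss of orthogonality are proven for a whole class of two-precision orthogonalization methods. Within this class, a lower bound is also proven for the number of synchronization points per block Arnoldi step.

## 1 Introduction

Much recent work on the Gram–Schmidt process aims to remove global synchronizations without giving up stability [3, 4, 5, 6, 7, 15]. The results are mostly upper bounds for individual algorithms, and the same restriction on the condition number keeps appearing in them. We show that this restriction comes from the operations that the algorithms share.

Let $\mathcal X=[X_1\ \cdots\ X_p]\in\mathbb R^{m\times ps}$ consist of $p$ block vectors with $s$ columns each. A block Gram–Schmidt (BGS) method computes $\mathcal X\approx\bar{\mathcal Q}\bar{\mathcal R}$. Its *loss of orthogonality* (LOO) is
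$$\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|.$$
When the rows of $\mathcal X$ are distributed, a batch of inner products requires one global reduction, or *sync point*. So does an *intraorthogonalization* (IO), that is, a QR factorization of one block by a routine such as TSQR [8].

The Pythagorean method BCGS-PIP uses one sync point per block and has LOO $O(\varepsilon)\kappa^2(\mathcal X)$ [6]. Carson, Lund, Ma, and Oktay [4] proved that two passes give $O(\varepsilon)$ if $O(\varepsilon)\kappa^2(\mathcal X)\le1/2$. To remove this restriction, they proposed computing the small Gram matrix and its Cholesky factor in a high precision $\varepsilon_h$, while keeping the products with the earlier basis in a low precision $\varepsilon_\ell$. Their experiments improved but their bounds did not, and they left sharper bounds open.

Carson and Ma [7] later overlapped the sync points of consecutive blocks. They obtained $O(\varepsilon)$ LOO with one sync point per block under the same restriction, and with two under $O(\varepsilon)\kappa(\mathcal X)\le1/2$. The goal set out in [5] is one sync point per block for all numerically full-rank matrices.

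To state our results, define for $0\le y\le x\le1$ and $x>0$
$$\tau_1(x,y)=x,\qquad \tau_{j+1}(x,y)=\max\Bigl\{y,\ \frac{x^2}{\sqrt{\tau_j(x,y)}}\Bigr\}.\tag{1}$$
Write $\tau_j=\tau_j(\varepsilon_\ell,\varepsilon_h)$, $\pi_0=1$, $\pi_r=\tau_1\cdots\tau_r$, and
$$\Phi_r(\kappa)=\varepsilon_\ell+\varepsilon_\ell\sqrt{\pi_{r-1}}\,\kappa+\pi_r\kappa^2.\tag{2}$$

Consider the deterministic methods of Section 2.1 in which the last block enters at most $r$ sync points. If $s\ge r$ and $p$ is large enough, the best LOO that they can guarantee is $\min\{1,\Phi_r(\kappa)\}$, up to factors independent of $\kappa$ and the precisions (Theorems 1 and 2). For $\kappa\le1/\varepsilon_\ell$, the order of $\Phi_r$ is as follows.

| $r$ | $\varepsilon_h=\varepsilon_\ell$ | $\varepsilon_h\le\varepsilon_\ell^{3/2}$ |
|---|---|---|
| 1 | $\varepsilon_\ell\kappa^2$ | $\varepsilon_\ell\kappa^2$ |
| 2 | $\varepsilon_\ell+\varepsilon_\ell^2\kappa^2$ | $\varepsilon_\ell+\varepsilon_\ell^{3/2}\kappa$ |
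| 3 | $\varepsilon_\ell$ | $\varepsilon_\ell$ |

The second row settles what the mixed-precision strategy of [4] can achieve. Even with $\varepsilon_h=0$, two sync points cannot guarantee $O(\varepsilon_\ell)$ LOO beyond $\kappa\approx\varepsilon_\ell^{-1/2}$. With suitable shifts, they do guarantee $O(\sqrt{\varepsilon_\ell})$ for every numerically full-rank matrix.

If $\mathcal X$ is known in advance, all blocks can share the same sync points. Counts per block matter when the blocks are generated successively, so we also study block Arnoldi in the same model (Theorem 3). In uniform precision, with bounded lookahead and large blocks, one sync point per block is possible only up to $\kappa\approx\varepsilon_\ell^{-1/2}$. Two are asymptotically optimal as $\kappa$ approaches $1/\varepsilon_\ell$.

On the algorithmic side, the closest work is that of Stathopoulos and Wu [17] and Fukaya et al. [10]. They showed that one regularized Gram matrix step reduces the condition number by a factor of about $\sqrt\varepsilon$, and our upper bound in uniform precision is a block version of this fact. Other mixed-precision forms of Cholesky QR are studied in [13, 18]. The communication lower bounds in [8] count words and messages and do not involve conditioning. Our lower bounds use the resisting-oracle technique of Nemirovsky and Yudin [14] and a lemma of Bang [2].

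The lower bounds depend on the model. They do not cover random sketching [1, 11], or methods that work directly with the rows held by each node, such as the one-reduction method of Dreier and Engwer [9].

Section 2 defines the model and proves the lower bound. Section 3 gives a method that attains it, Section 4 treats block Arnoldi, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\mathcal X_k=[X_1\ \cdots\ X_k]$, and bars denote computed quantities. We assume $0\le\varepsilon_h\le\varepsilon_\ell\le1$ and $\varepsilon_\ell>0$. The notation $O(\cdot)$ hides polynomials in $m$ and $ps$. Rounding errors follow the standard model [12], without underflow or overflow.

## 2 Lower bounds on the loss of orthogonality

### 2.1 A model for low-synchronization methods

Put $n=(p-1)s$. We call $v=(a,c)\in\mathbb R^n\times\mathbb R^s$ the *name* of the long vector $\mathcal X_{p-1}a+X_pc$. The name is *active* if $c\ne0$. We write $\langle v,v'\rangle_{\mathcal X}$ and $\|v\|_{\mathcal X}$ for the inner product and norm of the named vectors.

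Fix integers $N\ge1$ and $b\ge0$. At a sync point, a method submits a *request*. This is a finite list of names, of which at most $N$ are active and at most $b$ are *marked* for accurate treatment. There are two kinds.

* A *product request* returns all pairwise inner products. The error in $\langle v,v'\rangle_{\mathcal X}$ is at most $\varepsilon_\ell\|v\|_{\mathcal X}\|v'\|_{\mathcal X}$. If both names are marked, it is at most $\varepsilon_h\|v\|_{\mathcal X}\|v'\|_{\mathcal X}$.
* An *IO request* contains only marked names. It returns their exact Gram matrix, which determines the exact QR factorization of the named vectors.

Any answer within these tolerances is *admissible*. A *method* is a deterministic rule that chooses each request from the earlier answers and finally names the $ps$ columns of $\bar{\mathcal Q}$. It has *depth* $r$ if at most $r$ of its requests contain an active name. Linear combinations and computations with small matrices are exact and free, and the output need not be a triangular transformation of $\mathcal X$.

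With $N=b=s$, BCGS-PIP has depth 1. The methods BCGS-PIP+ and BCGS-PIPI+, their two-precision versions [4], and the one-sync method of [7] have depth 2. The two-sync method of [7] has depth 3.

We need the following properties of (1), which are proven in Appendix A.

**Lemma 1.** *Let $0\le y\le x\le1$, $x>0$, and $K\ge1$. Then*

1. $x^{3/2}\le\tau_j(x,y)\le x$;
2. $K^{-2}\tau_j(x,y)\le\tau_j(x/K,y/K)\le\tau_j(x,y)$;
3. $\prod_{j=1}^r\tau_j(x,y)\ge x^{4r/3}$;
4. $\tau_j(x,x)=x$, *and* $\tau_j(x,y)=x^{4/3+(2/3)(-1/2)^j}$ *if* $y\le x^{3/2}$.

A method that receives the same answers for two inputs returns the same names for both. The next lemma turns this into a bound on the LOO.

**Lemma 2.** *Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle'$ be inner products on a space of dimension $d$. Suppose that the Gram matrices of some $d$ vectors are within $\omega<1$ of $I$ in both. Then, for all $u$ and $v$,*
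$$|\langle u,v\rangle-\langle u,v\rangle'|\le\frac{2\omega}{1-\omega}\sqrt{\langle u,u\rangle\langle v,v\rangle}.$$

*Proof.* The $d$ vectors form a basis. If $x$ and $y$ are the coordinates of $u$ and $v$, the left side is at most $2\omega\|x\|\|y\|$. Moreover, $(1-\omega)\|x\|^2\le\langle u,u\rangle$, and likewise for $y$. ∎

### 2.2 Inputs that cannot be distinguished

Let $\mathcal X_{p-1}$ have orthonormal columns. Write $X_p=\mathcal X_{p-1}C+W$ with $\mathcal X_{p-1}^TW=0$, and put $G=W^TW$. Then $\langle v,v'\rangle_{\mathcal X}$ equals
$$\langle v,v'\rangle_{C,G}:=(a+Cc)^T(a'+Cc')+c^TGc'.\tag{3}$$
If $m\ge ps$, every pair $(C,G)$ with $G\succeq0$ arises in this way.

The construction uses two observations. First, one component of $W$ of size $\beta$, in a suitable direction, keeps all active vectors of a request long. The errors in that request then conceal much smaller components.

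Second, a component of $X_p$ of size $\alpha$ in the range of $\mathcal X_{p-1}$ can be rotated out of that range through a small angle $\vartheta$. This leaves $X_p^TX_p$ unchanged, so an accurate Gram matrix does not detect it. It changes $C$ by only about $\alpha\vartheta^2/2$, yet it adds a component of size about $\alpha\vartheta$ to $W$.

Set
$$K=64N^2,\qquad\lambda=\varepsilon_\ell/K,\qquad\eta=\varepsilon_h/K,\qquad\alpha_0=\beta_0=1,$$
$$\alpha_j=\lambda\beta_{j-1},\qquad\beta_j=\beta_{j-1}\sqrt{\tau_j(\lambda,\eta)}\qquad(j\ge1).$$
By (1), Lemma 1, and $\lambda\le1/64$, we have for $j\ge1$
$$\beta_j^2=\max\{\eta\beta_{j-1}^2,\ \alpha_{j-1}\alpha_j\},\qquad\beta_j^2\le\lambda\beta_{j-1}^2,\qquad\beta_j\le\alpha_{j-1},\qquad 8\alpha_j^2\le\beta_j^2,\tag{4}$$
and
$$\beta_r^2\ge K^{-2r}\pi_r,\qquad\alpha_r\ge K^{-r}\varepsilon_\ell\sqrt{\pi_{r-1}}.\tag{5}$$

**Lemma 3.** *Let $1\le r\le s$ and $n\ge rb+(r+1)s$. For any $r$ requests, one can choose pairs $(C_j,G_j)$ with $G_j\succeq0$, $j=0,\dots,r$, such that pair $j$ depends only on the requests numbered at most $j+1$. Writing $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ for the associated forms (3) and seminorms, the following hold.*

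* (a) *There is $\theta\in[2,4]$ with $C_j^TC_j+G_j=\theta^2I$ for all $j$.*
* (b) *For $1\le h\le r$, the exact values of $\langle\cdot,\cdot\rangle_{h-1}$ are an admissible answer to request $h$ for every pair $j\ge h-1$.*
* (c) *There are names $u=(a_u,0)$ and $v=(a_v,c_v)$ with $\|a_u\|=\|c_v\|=1$ such that*
$$\|v\|_{r-1}=0,\qquad\|v\|_r\ge\beta_r,\qquad\langle u,v\rangle_r=2\alpha_r.$$

*Proof.* **Construction.** We take
$$C_j=\sum_{i=0}^jF_iM_{ij},\qquad G_j=\sum_{i=1}^j\beta_i^2g_ig_i^T,$$
where the $g_i\in\mathbb R^s$ are unit vectors and the $M_{ij}$ are symmetric positive definite. The matrix $F_j\in\mathbb R^{n\times s}$ has orthonormal columns. We choose it orthogonal to $F_0,\dots,F_{j-1}$ and to the $a$-parts of all marked names in requests numbered at most $j+1$. The assumption on $n$ makes this possible.

Set $M_{00}=\theta I$, where $\theta\in[2,4]$ satisfies
$$\bigl|\theta+c^TF_0^Ta/\|c\|^2\bigr|\ge1/N$$
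for every active name of request 1. Such a $\theta$ exists, because $N$ open intervals of length $2/N$ cannot cover $[2,4]$. For these names, $\|v\|_0\ge\|F_0^Ta+\theta c\|\ge\|c\|/N$.

For $1\le j<r$, choose $g_j$ so that $|g_j^Tc|\ge\|c\|/N$ for every active name of request $j+1$. Bang's argument [2] provides such a vector. Normalize the $c$-parts to unit vectors $c_i$, and choose signs that maximize the norm of $z=\sum_i\pm c_i$. Flipping one sign shows that $|z^Tc_i|\ge1$. Since $\|z\|\le N$, we may take $g_j=z/\|z\|$. If there is no active name, any $g_j$ will do.

Choose $g_r$ orthogonal to $g_1,\dots,g_{r-1}$, which is possible since $r\le s$. With these choices, every name in request $h$ satisfies
$$\|c\|\le\chi_h\|v\|_{h-1},\qquad\chi_h:=N/\beta_{h-1}.\tag{6}$$

It remains to define $M_{ij}$ for $j\ge1$. Put $d(j)=j-1$ if request $j$ is an IO request or if $\beta_j^2=\alpha_{j-1}\alpha_j$. Otherwise put $d(j)=j-2$; in this case $j\ge2$ and $\beta_j^2=\eta\beta_{j-1}^2$ by (4). With $d=d(j)$, set
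$$M_{jj}=2\alpha_jI,\qquad M_{dj}=\bigl(M_{d,j-1}^2-D_j\bigr)^{1/2},\qquad D_j=\beta_j^2g_jg_j^T+4\alpha_j^2I,$$
and let $M_{ij}=M_{i,j-1}$ for the remaining $i<j$.

By (4), $\|D_j\|\le\frac32\beta_j^2$. An index $i$ can equal $d(j)$ only for $j=i+1$ or $j=i+2$, and $\beta_{i+2}\le\beta_{i+1}\le\alpha_i$. Hence at most $3\alpha_i^2I$ is ever subtracted from $M_{ii}^2\succeq4\alpha_i^2I$. The square roots therefore exist, and
$$\alpha_iI\preceq M_{ij}\preceq4\alpha_iI.\tag{7}$$

If $x$ is a unit eigenvector of a difference $M-M'$ of symmetric matrices, with eigenvalue $t$, then $x^T(M^2-M'^2)x=t\,x^T(M+M')x$. Thus (7) gives
$$\|M_{dj}-M_{d,j-1}\|\le\frac{\|D_j\|}{2\alpha_d}\le\frac{\beta_j^2}{\alpha_d}.\tag{8}$$

**Part (a).** We have $C_j^TC_j+G_j=\sum_iM_{ij}^2+G_j$. Step $j$ subtracts $D_j$ from one term and adds $D_j$ through the new terms.

**Part (b).** By (a) and (3),
$$\langle v,v'\rangle_j-\langle v,v'\rangle_{j-1}=a^T\Delta_jc'+a'^T\Delta_jc,\tag{9}$$
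where
$$\Delta_j=C_j-C_{j-1}=F_d(M_{dj}-M_{d,j-1})+2\alpha_jF_j.$$

Let $v$ and $v'$ belong to request $h$. Since $\|a+C_{h-1}c\|\le\|v\|_{h-1}$, (6) and (7) give
$$\|F_i^Ta\|\le(1+4\alpha_i\chi_h)\|v\|_{h-1}\quad\text{for all }i,\qquad\|F_i^Ta\|\le\|v\|_{h-1}\quad\text{for }i\ge h.$$
Together with (8), this shows that for $j\ge h$ the modulus of (9) is at most $e_j\|v\|_{h-1}\|v'\|_{h-1}$, where
$$e_j=2\chi_h\frac{\beta_j^2}{\alpha_{d(j)}}+8\chi_h^2\beta_j^2+4\chi_h\alpha_j.\tag{10}$$

Suppose that request $h$ is a product request. By (4) and the definition of $d$,
$$\frac{\beta_h^2}{\alpha_{d(h)}}\le\begin{cases}\lambda\beta_{h-1},&d(h)=h-1,\\ \eta\beta_{h-1},&d(h)=h-2,\end{cases}\qquad\quad\frac{\beta_j^2}{\alpha_{d(j)}}\le\beta_j\le\lambda\beta_{j-2}\quad(j>h).$$
Since $\eta\le\lambda$ and $\beta_j\le\beta_{j-1}/8$, summing geometric series yields
$$\sum_{j\ge h}e_j\le\tfrac{30}7N\lambda+\tfrac{512}{63}N^2\lambda+\tfrac{32}7N\lambda\le17N^2\lambda\le\varepsilon_\ell/2.$$
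Taking $v'=v$ gives $\|v\|_{h-1}^2\le2\|v\|_j^2$ for all $j\ge h$. Consequently,
$$|\langle v,v'\rangle_j-\langle v,v'\rangle_{h-1}|\le\varepsilon_\ell\|v\|_j\|v'\|_j.$$

Now let $v$ and $v'$ both be marked, in a request of either kind. Then $F_i^Ta=F_i^Ta'=0$ for $i\ge h-1$. Hence (9) vanishes for every $j\ge h$, except possibly when $j=h$ and $d(h)=h-2$.

For an IO request this exception does not occur, so the answer is exact. For a product request, only the first two terms of (10) contribute in the exceptional case. Their sum is at most $10N^2\eta\le\varepsilon_h/2$, so the error is at most $\varepsilon_h\|v\|_j\|v'\|_j$.

**Part (c).** Take $u=(F_rg_r,0)$ and $v=(-C_{r-1}g_r,g_r)$. Then
$$\|v\|_{r-1}^2=g_r^TG_{r-1}g_r=0,\qquad\|v\|_r^2\ge g_r^TG_rg_r=\beta_r^2,$$
and $\langle u,v\rangle_r=g_r^TF_r^T\Delta_rg_r=2\alpha_r$. ∎

### 2.3 The lower bound

**Theorem 1.** *Let $1\le r\le s$, $(p-1)s\ge rb+(r+1)s$, $m\ge ps$, and $\kappa\ge22$. For every method of depth $r$, there are a matrix $\mathcal X\in\mathbb R^{m\times ps}$ with $\kappa(\mathcal X)\le\kappa$ and admissible answers such that*
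$$\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|\ge\frac13\min\Bigl\{1,\ \frac{\Phi_r(\kappa)}{1500\,(64N^2)^{2r}}\Bigr\}.$$
*The first $p-1$ blocks of $\mathcal X$ can be taken to have orthonormal columns.*

*Proof.* We construct two pairs of inputs, all with orthonormal $\mathcal X_{p-1}$. Requests without active names are answered exactly and reveal nothing. We number the other requests $1,\dots,r$, adding empty ones at the end if necessary.

For the first pair, let $\sigma=22/\kappa\le1$. Answer request $h$ with the values $\langle v,v'\rangle_{h-1}+\sigma^2c^Tc'$ from Lemma 3. Adding the same semidefinite form to the answers and to the true values preserves the errors and increases the norms. The answers are therefore admissible for both inputs
$$(C_{r-1},\,G_{r-1}+\sigma^2I)\qquad\text{and}\qquad(C_r,\,G_r+\sigma^2I).$$

For either input, Lemma 3(a) gives $\|\mathcal X\|^2\le18$. Also, $\|c\|\le\|v\|_{\mathcal X}/\sigma$ and $\|a\|\le\|v\|_{\mathcal X}+4\|c\|\le5\|v\|_{\mathcal X}/\sigma$. Hence $\kappa(\mathcal X)\le\sqrt{18\cdot26}/\sigma\le\kappa$.

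For the second pair, answer all requests exactly for $(C,G)=(0,I)$. Then choose $F\in\mathbb R^{n\times s}$ with orthonormal columns, orthogonal to the $a$-parts of all marked names in requests $1,\dots,r$. The other input is $(tF,(1-t^2)I)$ with $t=\varepsilon_\ell/2$.

These two inner products differ by $t(a^TFc'+a'^TFc)$. The difference vanishes on marked pairs. In general, it is at most $t\|v\|_{0,I}\|v'\|_{0,I}$, so squared norms decrease by at most a factor of 2. The answers are thus admissible for both inputs, and both condition numbers are at most $\sqrt3$.

Let $\omega$ be the largest LOO in the four runs; we may assume $\omega<1$. Apply Lemma 2 to the first pair with the names from Lemma 3(c). Apply it to the second pair with the names $(Fc,0)$ and $(0,c)$, where $\|c\|=1$. Using (5), we obtain
$$\frac{2\omega}{1-\omega}\ge\max\Bigl\{\frac{\beta_r^2}{\sigma^2},\ \frac{2\alpha_r}\sigma,\ \frac{\varepsilon_\ell}2\Bigr\}\ge\frac{\Phi_r(\kappa)}{1500K^{2r}}=:z.$$
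Therefore $\omega\ge z/(2+z)\ge\frac13\min\{1,z\}$. ∎

**Remark 1.** For $r=2$ and $N=b=s$, the theorem applies whenever $s\ge2$ and $p\ge6$. The condition $s\ge2$ is needed: for single columns, a method of depth 2 has $O(\varepsilon)$ LOO on numerically full-rank matrices [5].

**Remark 2.** The standard model permits the errors used above. For sufficiently large $m$, there is a subspace of dimension $ps$ on which $\sum_i|x_iy_i|\ge\frac12\|x\|\|y\|$. Indeed, the range of a Gaussian matrix has this property with high probability, by the uniform law of large numbers and the bound $\mathbb E|\xi\xi'|\ge2/\pi$ for jointly normal standard variables.

Place the inputs in such a subspace. Every admissible answer then results from relative errors of at most $2\varepsilon_\ell$, or $2\varepsilon_h$, in the individual products. Theorem 1 thus limits every analysis based on the standard model. It does not assert that a particular IEEE implementation commits these errors.

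**Remark 3.** Explicit auxiliary vectors, such as the rows of a fixed sketching matrix, do not help. Suppose that a method introduces at most $m-ps$ of them, and require $\|\mathcal X-\bar{\mathcal Q}\bar{\mathcal R}\|\le\frac12\sigma_{\min}(\mathcal X)$ for some $\bar{\mathcal R}$. Answer as though these vectors were orthogonal to the input, and afterwards place the input in their orthogonal complement.

By the residual condition, the ranges of $\mathcal X$ and $\bar{\mathcal Q}$ make an angle of at most $\pi/6$. Every vector in the first range is then the projection of a vector in the second that is at most $2/\sqrt3$ times as long. Lemma 2, and hence Theorem 1, loses only a factor of $4/3$.

In contrast, a *random* sketch gives $O(\varepsilon)$ LOO with two sync points for numerically full-rank matrices, with high probability [1, 11]. In this model, randomization therefore provably saves a sync point.

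## 3 An optimal mixed-precision variant

Algorithm 1 makes $r$ Pythagorean passes over each block, with the precisions of the inner products assigned as in [4]. It differs from the methods there in two ways. It shifts the Cholesky factorization, as in [10], with shifts given by (1). It also projects by solving the normal equations of the computed basis, following Ruhe's view of Gram–Schmidt [16], so that earlier losses of orthogonality are not amplified.

Long vectors are stored and combined in a precision $\varepsilon\le\varepsilon_\ell$; the setting of [4] is $\varepsilon=\varepsilon_\ell$. For a polynomial $c_0=c_0(m,ps)\ge1$ fixed below, put
$$\delta=c_0\varepsilon,\qquad\delta_\ell=c_0\varepsilon_\ell,\qquad\delta_h=c_0\varepsilon_h,\qquad\mu_j=\tau_j(\delta_\ell,\delta_h).$$

> **Algorithm 1.** $[\mathcal Q,\mathcal R]=\texttt{BCGS-PIPS}(\mathcal X,r)$
>
> 1. **for** $k=1,\dots,p$
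> 2. &emsp;$U=X_k$, $\ \mathcal R_{1:k-1,k}=0$, $\ R_{kk}=I$
> 3. &emsp;**for** $j=1,\dots,r$
> 4. &emsp;&emsp;$S=\mathcal Q_{k-1}^TU$ in $\varepsilon_\ell$ and $P=U^TU$ in $\varepsilon_h$ (one sync point)
> 5. &emsp;&emsp;if $j=1$ and $k>1$, compute $\mathcal Q_{k-1}^TQ_{k-1}$ in $\varepsilon_\ell$ at the same sync point, completing $\mathcal G\approx\mathcal Q_{k-1}^T\mathcal Q_{k-1}$
> 6. &emsp;&emsp;$Y=\mathcal G^{-1}S$ by Cholesky factorization, in $\varepsilon_\ell$
> 7. &emsp;&emsp;$T=\operatorname{chol}\bigl(P-\tfrac12(S^TY+Y^TS)+\mu_jI\bigr)$ in $\varepsilon_h$
> 8. &emsp;&emsp;$U\leftarrow(U-\mathcal Q_{k-1}Y)T^{-1}$ in $\varepsilon$
> 9. &emsp;&emsp;$\mathcal R_{1:k-1,k}\leftarrow\mathcal R_{1:k-1,k}+YR_{kk}$, then $R_{kk}\leftarrow TR_{kk}$, in $\varepsilon$
> 10. &emsp;$Q_k=U$

For $k=1$, the terms involving $\mathcal Q_0$ are absent. In the first pass, the trace of $P$ approximates $\|X_k\|_F^2$. We use it to rescale $X_k$, $S$, and $P$ by powers of two so that $\frac14\le\|X_k\|_F\le1$, and we undo the scaling in $\mathcal R$. This requires no communication and causes no rounding errors.

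### 3.1 Analysis of one pass

Consider a pass with basis $\bar{\mathcal Q}=\bar{\mathcal Q}_{k-1}$, shift $\mu$, input $\bar U$, and output $\bar U_+$. Let $\Pi$ be the orthogonal projector onto the range of $\bar{\mathcal Q}$, and let $W=(I-\Pi)\bar U$. Assume that $\delta_\ell\le\frac14$ and that, for some $\zeta\in[\delta_\ell,1]$,
$$\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|\le\tfrac12,\qquad\|\bar U\|\le2,\qquad\|\Pi\bar U\|\le\zeta,\qquad\mu=\max\{\delta_h,\delta_\ell\zeta\}.\tag{11}$$

We use the standard normwise error bounds for matrix products, triangular solves, and Cholesky factorization [12, Section 3.5 and Theorems 8.5, 10.3, 10.4]. We also use that Cholesky factorization of $M$ in precision $\varepsilon_h$ completes if $\lambda_{\min}(M)>O(\varepsilon_h)\|M\|$ [12, Theorem 10.7]. None of the hidden constants depends on $c_0$.

Let $S_*=\bar{\mathcal Q}^T\bar U$ and $Y_*=(\bar{\mathcal Q}^T\bar{\mathcal Q})^{-1}S_*$. Then
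$$\bar{\mathcal Q}Y_*=\Pi\bar U,\qquad W^TW=\bar U^T\bar U-S_*^TY_*,\qquad\|S_*\|,\|Y_*\|\le2\zeta.$$
The errors in $\bar S$ and $\bar{\mathcal G}$ are $O(\varepsilon_\ell)$. Since $\kappa(\bar{\mathcal Q}^T\bar{\mathcal Q})\le3$, so is the error in $\bar Y$. It follows that
$$\|\bar S^T\bar Y-S_*^TY_*\|\le O(\varepsilon_\ell)\bigl(\zeta+O(\varepsilon_\ell)\bigr).$$
Thus low-precision errors enter the Pythagorean step multiplied by $\zeta$, which is small after the first pass. The errors in $\bar P$ and all other errors in line 7 are $O(\varepsilon_h)$.

Since $\zeta\ge c_0\varepsilon_\ell$, we can now fix $c_0$ so large that both Cholesky factorizations complete and
$$\|\bar{\mathcal Q}\bar Y-\Pi\bar U\|\le\delta_\ell/4,\tag{12}$$
$$W^TW+\tfrac12\mu I\preceq\bar T^T\bar T\preceq W^TW+\tfrac32\mu I,\tag{13}$$
$$\bar U_+\bar T=\bar U-\bar{\mathcal Q}\bar Y+\Delta U,\qquad\|\Delta U\|\le\delta(1+\|\bar U_+\|)/12.\tag{14}$$
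The last bound uses $\|\bar Y\|\le2$ and $\|\bar T\|\le3$, which follow from (12) and (13).

**Lemma 4.** *Under these assumptions, suppose that $\sigma_{\min}(W)\ge1/\xi$ with $\delta\xi\le\frac12$. Then*
$$\|\bar U_+\|\le2,\qquad\|\Pi\bar U_+\|\le\frac{\delta_\ell}{\sqrt\mu},\qquad\sigma_{\min}\bigl((I-\Pi)\bar U_+\bigr)^{-2}\le2+2\mu\xi^2,\tag{15}$$
*and*
$$\|I-\bar U_+^T\bar U_+\|+\|\bar{\mathcal Q}^T\bar U_+\|\le3(\delta_\ell\xi+\mu\xi^2).\tag{16}$$

*Proof.* Write $\bar U_+=(W+H)\bar T^{-1}$ with $H=\Pi\bar U-\bar{\mathcal Q}\bar Y+\Delta U$. By (13),
$$\|W\bar T^{-1}\|\le1,\qquad\|\bar T^{-1}\|\le\min\{\sqrt{2/\mu},\ \xi\}.$$
Since $\mu\ge\delta_\ell^2$ and $\delta\le\delta_\ell$, (12) and (14) give
$$\|\bar U_+\|\le1+\sqrt2\bigl(\tfrac13+\tfrac1{12}\|\bar U_+\|\bigr),$$
so $\|\bar U_+\|\le2$. Hence $\|\Delta U\|\le\delta/4$, $\|H\|\le\delta_\ell/2$, and
$$e:=\|H\bar T^{-1}\|\le\min\{\delta_\ell/\sqrt\mu,\ \delta_\ell\xi/2\}\le1.$$
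As $\Pi\bar U_+=\Pi H\bar T^{-1}$, the second bound in (15) follows.

Next, $(I-\Pi)\bar U_+\bar T=W+(I-\Pi)\Delta U$. For every $y$,
$$\|(W+(I-\Pi)\Delta U)y\|\ge\tfrac78\|Wy\|,\qquad\|\bar Ty\|^2\le(1+\tfrac32\mu\xi^2)\|Wy\|^2.$$
These inequalities imply the third bound in (15).

Finally, (13) gives $\|I-\bar T^{-T}W^TW\bar T^{-1}\|\le\frac32\mu\xi^2$. The left side of (16) is therefore at most $\frac32\mu\xi^2+2e+e^2+\sqrt{3/2}\,e$, which proves (16). ∎

### 3.2 Loss of orthogonality and residual

**Theorem 2.** *There is a polynomial $c_*=c_*(m,ps)$ with the following property. Let $r\ge1$, $\varepsilon\le\varepsilon_\ell$, and $\kappa(\mathcal X)\le\kappa$, and assume*
$$c_*^r\bigl(\varepsilon\kappa+\Phi_r(\kappa)\bigr)\le\tfrac12.\tag{17}$$
*Then Algorithm 1 runs to completion with $r$ sync points per block, and*
$$\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|\le c_*^r\Phi_r(\kappa),\qquad\|\mathcal X-\bar{\mathcal Q}\bar{\mathcal R}\|\le c_*^r\varepsilon\|\mathcal X\|.$$

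*Proof.* For $c_*$ large enough, (17) gives $\delta_\ell\le\frac14$. We work with the rescaled blocks. They satisfy $\|X_k\|\le1$ and $\sigma_{\min}(\mathcal X_k)\ge2/\xi_0$, where $\xi_0=8\sqrt s\,\kappa$.

We show by induction on $k$ that the LOO of $\bar{\mathcal Q}_k$ is at most $(k/p)c_*^r\Phi_r(\kappa)$, and that each block column of the residual has norm at most $4^rO(\varepsilon)$.

Assume this for $k-1$; for $k=1$ there is nothing to assume. By (17), the LOO of $\bar{\mathcal Q}_{k-1}$ is at most $\frac12$, and $\delta\xi_0\le\frac12$. Also,
$$\bar{\mathcal Q}_{k-1}\bar{\mathcal R}_{k-1}=\mathcal X_{k-1}+\Delta,\qquad\|\Delta\|\le1/\xi_0.$$
The matrix $[\mathcal X_{k-1}+\Delta,\ X_k]$ thus has smallest singular value at least $1/\xi_0$, and its first $k-1$ blocks span the range of $\bar{\mathcal Q}_{k-1}$. Hence $\sigma_{\min}((I-\Pi)X_k)\ge1/\xi_0$.

Define
$$\zeta_0=1,\qquad\zeta_j=\delta_\ell/\sqrt{\mu_j},\qquad\xi_j^2=2+2\mu_j\xi_{j-1}^2.$$
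Lemma 1 and (1) give $\zeta_j\in[\delta_\ell,1]$ and $\mu_j=\max\{\delta_h,\delta_\ell\zeta_{j-1}\}$. Since $\mu_j\le\frac14$, induction on $j$ gives
$$\xi_j\le\xi_0,\qquad\xi_j^2\le4+2^j\mu_1\cdots\mu_j\,\xi_0^2.$$

By (15), Lemma 4 applies to each pass $j$ in turn, with $\zeta=\zeta_{j-1}$ and $\xi=\xi_{j-1}$. Appending $\bar Q_k$ increases the LOO by at most the left side of (16) for the last pass. This is at most
$$3\Bigl(6\delta_\ell+\delta_\ell\sqrt{2^{r-1}\mu_1\cdots\mu_{r-1}}\;\xi_0+2^{r-1}\mu_1\cdots\mu_r\,\xi_0^2\Bigr).$$
Lemma 1 gives $\mu_j\le c_0^2\tau_j$, so this quantity is at most $c_*^r\Phi_r(\kappa)/p$ for a suitable polynomial $c_*$.

For the residual, consider $X_k-\bar{\mathcal Q}_{k-1}\bar{\mathcal R}_{1:k-1,k}-\bar U\bar R_{kk}$, which is zero before the first pass. By (14), each pass changes it by $-\Delta U\bar R_{kk}$ and by the effect of the rounding errors in line 9. Since $\|\bar Y\|\le2$ and $\|\bar T\|\le3$, both matrices updated in line 9 have norm at most $4^j$ after $j$ passes. The total change is therefore at most $4^rO(\varepsilon)$, with a constant independent of the earlier residuals.

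This completes the induction. Undoing the scaling multiplies the residual by at most $4\sqrt s\,\|\mathcal X\|$. ∎

With exact local arithmetic, that is, $\varepsilon=0$, Algorithm 1 is a method of depth $r$ with $N=b=s$. If (17) fails, the output $\bar{\mathcal Q}=0$ has LOO equal to 1. Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, and with $N,b\ge s$, let $\omega_r(\kappa)$ be the infimum of the worst-case LOO over all methods of depth $r$, for inputs with $\kappa(\mathcal X)\le\kappa$. Then*
$$\frac{\min\{1,\Phi_r(\kappa)\}}{4500\,(64N^2)^{2r}}\le\omega_r(\kappa)\le2c_*^r\min\{1,\Phi_r(\kappa)\}.$$

In the setting of [4], we have $\pi_1=\varepsilon$ and, if $\varepsilon_h\le\varepsilon^{3/2}$, $\pi_2=\varepsilon^{5/2}$. Theorem 2 then gives the following floating-point bound.

**Corollary 2.** *Let $r=2$, $\varepsilon_\ell=\varepsilon$, $\varepsilon_h\le\varepsilon^{3/2}$, and $O(\varepsilon)\kappa(\mathcal X)\le\frac12$. Then Algorithm 1 has relative residual $O(\varepsilon)$, and*
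$$\|I-\bar{\mathcal Q}^T\bar{\mathcal Q}\|\le O(\varepsilon)+O(\varepsilon^{3/2})\,\kappa(\mathcal X)\le O(\sqrt\varepsilon).$$

**Remark 4.** By Lemma 1, $\Phi_r$ does not depend on $\varepsilon_h$ once $\varepsilon_h\le\varepsilon_\ell^{3/2}$. Half again as many digits thus give the whole benefit of the high precision. Each additional sync point extends the range of condition numbers by a factor of about $\varepsilon_\ell^{-1/2}$ in uniform precision, and asymptotically by $\varepsilon_\ell^{-2/3}$ when $\varepsilon_h\le\varepsilon_\ell^{3/2}$.

## 4 Synchronization points in block Arnoldi

Theorem 1 leaves open whether neighboring blocks can share their sync points, as they do in [7]. We now bound the total number of sync points for block Arnoldi.

Let $A\in\mathbb R^{m\times m}$, and let $B\in\mathbb R^{m\times s}$ have orthonormal columns. A name is now a finite sequence $(y_1,y_2,\dots)$ in $\mathbb R^s$, standing for $\sum_iA^{i-1}By_i$. Its *level* is the largest $i$ with $y_i\ne0$. Thus products with $A$ are exact and free. Requests are of the same two kinds as before, with at most $b$ marked names and at most $N$ names of any one level.

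A *block Arnoldi method* is a deterministic method that delivers blocks $V_1,\dots,V_p$ in order, where the columns of $V_k$ have level at most $k$. It has *lookahead* $q$ if, for every $k$, the requests made before $V_k$ is delivered contain only names of level at most $k+q$. The usual methods have $q=0$, and delayed reorthogonalization has $q=1$.

Let $\mathcal Q_{p-1}$ denote the exact block Arnoldi basis. We call a method *$\kappa$-reliable* if $\mathcal V_p=[V_1\ \cdots\ V_p]$ has LOO at most $\frac12$ for all admissible answers whenever
$$\kappa\bigl([B,\ A\mathcal Q_{p-1}]\bigr)\le\kappa.\tag{18}$$
The matrix in (18) is the one that BGS factorizes in exact arithmetic.

**Theorem 3.** *Let $1\le r\le s$, $L\ge1$, and $q\ge0$ be integers, and put $\Lambda=L+q$ and $\nu=r+1+\lceil rb\Lambda/s\rceil$. Suppose that $m\ge ps$, $\kappa\ge22p$, and*
$$\pi_r\Bigl(\frac\kappa{22p}\Bigr)^{2L}\ge3\,(64N^2\Lambda^4)^{2r}.\tag{19}$$
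*Then every $\kappa$-reliable method with lookahead $q$ uses at least*
$$(r+1)\bigl(\lfloor p/\Lambda\rfloor-\nu\bigr)$$
*sync points for some input satisfying (18) and some admissible answers.*

*Proof.* We may assume $\lfloor p/\Lambda\rfloor>\nu$. The plan is to place a new copy of the construction of Lemma 3 in each group of $\Lambda$ steps.

**The inputs.** Let $\sigma=22p/\kappa\le1$. Let $[E_1\ \cdots\ E_p]$ have orthonormal columns, with blocks of width $s$, and set $B=E_1$. Put
$$\mathcal E_j=[E_j\ \ E_{j+\Lambda}\ \cdots\ E_{j+(\nu-1)\Lambda}],\qquad j=1,\dots,\Lambda.$$

A *segment* starts at each $k\in\{\nu\Lambda,(\nu+1)\Lambda,\dots\}$ with $k+\Lambda\le p$. Each segment has its own pair $(C,G)$, with $C\in\mathbb R^{\nu s\times s}$, $G\succeq0$, and $\|C^TC+G\|\le16$. With $R_j=(G+\sigma^{2j}I)^{1/2}$, define
$$AE_k=\mathcal E_1C+E_{k+1}R_1,\qquad AE_{k+j}=E_{k+j+1}R_{j+1}R_j^{-1}\quad(1\le j<\Lambda).$$
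For all other $i<p$, set $AE_i=E_{i+1}$. Let $A$ vanish on the orthogonal complement of $E_1,\dots,E_{p-1}$.

The blocks $E_i$ form an exact Arnoldi basis. Since $A\mathcal E_j=\mathcal E_{j+1}$ for $j<\Lambda$, we have
$$A^jE_k=\mathcal E_jC+E_{k+j}R_j,\qquad1\le j\le\Lambda.\tag{20}$$

In the basis $E_i$, the matrix in (18) has the form $\left[\begin{smallmatrix}I&\mathcal C\\0&\mathcal D\end{smallmatrix}\right]$, where $\|\mathcal C\|\le4\sqrt p$ and $\mathcal D$ is block diagonal. We have $R_1\succeq\sigma I$, and the singular values of $R_{j+1}R_j^{-1}$ lie in $[\sigma,1]$. The inverse therefore has norm at most $5\sqrt p/\sigma$. Every block column has norm at most $\sqrt{17}$, so the condition number is at most $5\sqrt{17}\,p/\sigma\le\kappa$. Thus all these inputs satisfy (18).

**Reduction to Lemma 3.** The *window* of segment $k$ is the period between the deliveries of $V_{k-q}$ and $V_{k+L}$. The windows are consecutive and disjoint. Requests before the first window are answered exactly. We choose the pairs $(C,G)$ one window at a time.

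Before the window of segment $k$, all requested names have level at most $k$. Their inner products do not depend on this segment or on later ones.

During the window, all levels are at most $k+\Lambda$. By induction on the power of $A$, each requested vector can be written as
$$w+\sum_{j=1}^\Lambda(\mathcal E_ja_j+A^jE_kc_j),$$
where $w$ lies in the range of $[E_{\nu\Lambda+1}\ \cdots\ E_k]$. Here $w$, $a_j$, and $c_j$ depend only on the name and the earlier segments. All $c_j$ vanish if the level is at most $k$.

With $v_j=(a_j,c_j)$, (20) shows that the inner product of two such vectors is
$$w^Tw'+\sum_{j=1}^\Lambda\sigma^{2j}c_j^Tc_j'+\sum_{j=1}^\Lambda\langle v_j,v_j'\rangle_{C,G}.\tag{21}$$
Only the last sum depends on the current segment.

Replace each requested vector by its $\Lambda$ components $v_j$, marking the components of marked vectors. This gives a request as in Section 2, with $n=\nu s$, at most $N\Lambda^2$ active names, and at most $b\Lambda$ marked names. By the choice of $\nu$, Lemma 3 applies with $K=64N^2\Lambda^4$.

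For $h\le r$, answer the $h$th request of the window by (21) with $(C_{h-1},G_{h-1})$. Lemma 3(b) and the Cauchy–Schwarz inequality over $j$ show that these answers are admissible for both $(C_{r-1},G_{r-1})$ and $(C_r,G_r)$.

**Counting sync points.** Suppose that the method delivers $V_{k+L}$ after at most $r$ requests in this window. Add empty requests if necessary. Form two inputs by using the two pairs above in this segment and $(0,I)$ in all later ones. The method delivers the same names for $V_1,\dots,V_{k+L}$ on both inputs. By reliability, their LOO is at most $\frac12$ on both.

Let $(a_v,c_v)$ be as in Lemma 3(c). The vector $\mathcal E_La_v+A^LE_kc_v$ has the same name for both inputs, of level at most $k+L$. By (21), its squared norm is $\sigma^{2L}$ for the first input and at least $\sigma^{2L}+\beta_r^2$ for the second.

Lemma 2, applied to the space of names of level at most $k+L$, now gives $\beta_r^2\le2\sigma^{2L}$. However, (5) and (19) give $\beta_r^2\ge3\sigma^{2L}$, a contradiction.

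The window therefore contains at least $r+1$ requests. After the first $r$, fix $(C,G)=(C_r,G_r)$ and answer exactly until the window ends. Summing over the $\lfloor p/\Lambda\rfloor-\nu$ segments proves the theorem. ∎

**Corollary 3.** *Fix $\gamma>0$, $s$, $q$, $N$, $b$, $p$, and $m\ge ps$, and let $\kappa=\varepsilon_\ell^{-\gamma}$. Put $\rho=2\gamma$ if $\varepsilon_h=\varepsilon_\ell$, and $\rho=3\gamma/2$ otherwise. For all sufficiently small $\varepsilon_\ell$, the following hold.*

1. *In the worst case, every $\kappa$-reliable method with lookahead $q$ uses at least*
$$\rho\,\frac{s+1}{s+\rho(q+1)}\,p-c_1$$
*sync points, where $c_1$ depends only on $\rho$, $s$, $q$, and $b$.*
2. *If $N,b\ge s$, there is a $\kappa$-reliable method without lookahead that uses $p$ sync points if $\gamma<\frac12$, and $2p$ if $\gamma<1$.*

*Proof.* For part 1, take $r=s$ and $L=\lfloor s/\rho\rfloor+1$. Lemma 1 gives
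$$\pi_s\kappa^{2L}\ge\varepsilon_\ell^{2\gamma(s/\rho-L)},$$
which tends to infinity as $\varepsilon_\ell\to0$. Thus (19) holds for small $\varepsilon_\ell$. Theorem 3 gives the claim with $c_1=(s+1)(\nu+1)$.

For part 2, run Algorithm 1 with $X_1=B$, $X_k=AV_{k-1}$, and $V_k=\bar Q_k$. If $\mathcal V_{k-1}$ has LOO at most $\frac12$, then (18) gives $\kappa([B,A\mathcal V_{k-1}])\le\sqrt3\,\kappa$. Step $k$ in the proof of Theorem 2 involves only this matrix, so the induction continues. It remains to note that $\Phi_1(\sqrt3\kappa)\to0$ if $\gamma<\frac12$, and $\Phi_2(\sqrt3\kappa)\to0$ if $\gamma<1$. ∎

**Remark 5.** The coefficient of $p$ in part 1 exceeds 1 when $\rho>1$ and $s>\rho q/(\rho-1)$, and it tends to $\rho$ as $s\to\infty$. For uniform precision and large blocks, $\gamma=\frac12$ is therefore the threshold for one sync point per block. As $\gamma\to1$, two per block are asymptotically necessary, even though the model allows exact IO routines. These are the two regimes reached by the methods of [7].

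Small blocks already show the effect. With $s=r=3$, $q=1$, $L=2$, and $\gamma>\frac34$, Theorem 3 requires four sync points for every three blocks in uniform precision, for small $\varepsilon_\ell$ and apart from a fixed number of blocks.

## 5 Conclusions

For deterministic methods built from linear combinations, inner products, and intraorthogonalizations, the function $\Phi_r$ gives the best worst-case LOO at depth $r$, provided $s\ge r$ and there are enough blocks. The restriction $O(\varepsilon)\kappa^2(\mathcal X)<1$ in [4] is thus necessary for an $O(\varepsilon)$ guarantee at depth two, however accurately the Pythagorean step is computed. High precision still has a provable benefit: with shifts, it lowers the bound from $\varepsilon+\varepsilon^2\kappa^2$ to the optimal $\varepsilon+\varepsilon^{3/2}\kappa$. In block Arnoldi with large blocks, bounded lookahead cannot remove the extra sync points that ill conditioning requires.

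We have not optimized the constants, which grow exponentially with $r$, and we report no numerical experiments. The optimal LOO for general $s<r$ remains open. It is also open whether the rate of $3\gamma/2$ sync points per block can be attained when the long vectors are stored in the low precision.

## Appendix A. Proof of Lemma 1

Write $t_j=\tau_j(x,y)$ and $t_j'=\tau_j(x/K,y/K)$. Parts 1 and 2 hold for $j=1$, and we proceed by induction.

If $x^{3/2}\le t_j\le x$, then $x^{3/2}\le x^2/\sqrt{t_j}\le x^{5/4}\le x$. Since $y\le x$, part 1 follows.

If $K^{-2}t_j\le t_j'\le t_j$, then $(x/K)^2/\sqrt{t_j'}$ lies between $K^{-2}$ and $K^{-1}$ times $x^2/\sqrt{t_j}$. Taking the maximum with $y/K$ proves part 2.

For part 3, multiply the inequalities $t_{j+1}\sqrt{t_j}\ge x^2$ for $j=1,\dots,r-1$. Using part 1, we obtain
$$(t_1\cdots t_r)^{3/2}\ge x^{2(r-1)}\,t_1\sqrt{t_r}\ge x^{2r}.$$

For part 4, the bounds in the proof of part 1 show that the maximum in (1) is attained by its first argument if $y=x$, and by its second if $y\le x^{3/2}$. In the latter case $t_j=x^{f_j}$, with $f_1=1$ and $f_{j+1}=2-f_j/2$. The solution is $f_j=\frac43+\frac23(-\frac12)^j$. ∎
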